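# When Does Self-Play Collusion Last? A Sharp Threshold for Rarely Exploring Q-Learners with a Large Sucker's Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertrand et al. (2025) proved that an optimistically initialized Q-learner with one-step memory, playing the iterated prisoner's dilemma against itself, reaches a cooperative policy in O(1/α) steps, where α is the step size. We study how far this guarantee extends in time. Normalize the rewards of mutual defection and mutual cooperation to 0 and 1, let ℓ be the loss of a lone cooperator, and let γ be the discount factor. We fix α and the temptation reward, and let the exploration rate tend to zero last. For large ℓ, we prove an asymptotically sharp threshold at

(1−γ) ℓ log ℓ = (2/α) log(1/(1−α)).

If the left side is larger by a fixed factor, the long-run frequency of mutual defection tends to one from every initial table. If it is smaller by a fixed factor, the same holds for mutual cooperation. In particular, collusion can vanish although Pavlov is subgame perfect, cooperation is risk dominant, and the initialization is optimistic.

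## 1 Introduction

Pricing algorithms can learn to keep prices high without communicating (Calvano et al., 2020). The harm depends on how long they do so. An algorithm that keeps exploring eventually meets a run of bad luck that undoes what it has learned, whether that is collusion or competition. This raises the question:

> *If a Q-learner provably learns to collude, does it collude for most of its life?*

Bertrand et al. (2025) gave a rigorous account of the learning phase. They study stochastic ε-greedy Q-learning with one-step memory, where both players act from one table. From an optimistic table, play passes from always defect through lose-shift to Pavlov. With exploration, their guarantee is that a cooperative policy is reached within O(1/α) steps. Neither their conditions on the initial table nor their condition on the discount factor involves the reward of a lone cooperator.

We show that this reward can decide the long-run outcome.

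**Contributions.** We analyze the same algorithm, with any fixed α ∈ (0,1) and any fixed temptation reward, as ε → 0. Put

N_c = 2/(α(1−γ)ℓ),  N_d = log ℓ / log(1/(1−α)).

- For large ℓ, defection lasts ε^{−(1+o(1))N_d} steps (Theorem 3.1).
- When (1−γ)ℓ is small, collusion lasts a power of 1/ε whose exponent lies between N_c·ℓ/(ℓ+4) and N_c, up to factors 1+o(1) (Theorem 3.2). The lower bound is the main difficulty, because the greedy policy may change many times while collusion survives.
- For large ℓ, the longer-lived regime takes almost all the time, from every initial table (Theorem 3.3). So the guarantee of Bertrand et al. cannot be upgraded to long-run cooperation by any choice of initialization. Once the learner is patient enough to cross the threshold, the long-run guarantee holds and needs no optimism.

Section 2 describes the model, Section 3 gives the results, and Section 4 discusses earlier work. The appendices complete the proofs.

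## 2 Setting and Background

### 2.1 Iterated Prisoner's Dilemma

An increasing affine change of the rewards, matched by one of the table, does not affect play. We therefore write player 1's rewards as

r_DD = 0,  r_CC = 1,  r_DC = T > 1,  r_CD = −ℓ < 0.

For γ ∈ (0,1), let H = 1/(1−γ) and H₁ = 1/(1−γ²).

### 2.2 Self-Play Q-Learning

We use Algorithm 1 of Bertrand et al. (2025). The state s is the last action pair. Player 1's greedy action maximizes row s of the table Q. Player 2 uses the row of s with its letters swapped. Ties go to D. Independently, each player *explores*, that is, plays the other action, with probability ε ∈ (0,1/2).

If the pair played is s′, with first letter x, one entry is updated:

Q(s,x) ← (1−α)Q(s,x) + α(r_{s′} + γV(s′)),  where V(s′) = max{Q(s′,C), Q(s′,D)}.

We write this step as s→s′ and call r_{s′} + γV(s′) its *target*. The entries are named as follows.

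| State | DD | CC | CD | DC |
|---|---|---|---|---|
| C-entry | a | b | c | d |
| D-entry | a′ | b′ | c′ | d′ |

A step is *quiet* if nobody explores and *noisy* otherwise. The states CC and DD form the *diagonal*, which quiet steps never leave. A *configuration* is a state together with a table.

A table is *admissible* if its C-entries lie in [−ℓ, TH] and its D-entries lie in [0, TH]. Updates preserve admissibility, and every table almost surely becomes admissible (Lemma A.1). Configurations are admissible unless stated otherwise.

### 2.3 Fixed Points and Optimism

At ε = 0, the always-defect table has C-entries −ℓ and D-entries 0. The Pavlov table has

a = b = H,  c′ = d′ = γH,  a′ = b′ = T + γ²H,  c = d = γ²H − ℓ.

When T < 1+γ, this table is a Bellman fixed point and Pavlov is subgame perfect (Usui and Ueda, 2021; Bertrand et al., 2025). Lose-shift alternates between DD and CC, and gives a the value H₁.

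The first optimism condition of Bertrand et al. reads a > 0. We measure lifetimes by this sign. If a < 0, quiet play at DD stays there forever. If a > 0, it must leave, because each step DD→DD shrinks a′ geometrically.

**Conventions.** We fix α, T and a lower bound ℓ₀ > 0 on ℓ. Constants in O(·) may depend on these and on the accuracy parameters η and δ, but not on γ, ℓ or ε. Time bounds written L or L′ may depend on everything except ε and the starting configuration.

"With high probability" (w.h.p.) means with probability tending to 1 as ε → 0, all else fixed, uniformly over the starting configurations considered. Times are rounded to integers. We put R = log(2 + H/ℓ).

## 3 Long-Run Q-Learning Dynamic in the Iterated Prisoner's Dilemma

### 3.1 Lifetime of Defection

Let θ = α(1−α)⁵/8. Let 𝒟 be the set of configurations whose C-entries are at most −αℓ/2 and whose D-entries are at most θℓ. It contains the always-defect table.

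**Theorem 3.1.** *Let η ∈ (0,1). For all sufficiently large ℓ and all γ ∈ (0,1), the following hold w.h.p.*

*i) From 𝒟, all C-entries stay negative for ε^{−(1−η)N_d} steps. The greedy policy is therefore always defect throughout.*

*ii) From any configuration, a ≥ 1/2 at some time before ε^{−(1+η)N_d}.*

**Proof of ii).** Let k be the least integer with (1−α)^k(1+ℓ) ≤ 1/2, so k = N_d + O(1). After k consecutive updates of a with reward 1, we have a ≥ 1/2.

From any configuration, a is updated within two steps with probability at least ε³. So its next update comes within ε^{−4} steps with probability at least 1/2. At that update, player 2 cooperates with conditional probability at least ε. Hence

P(state CC with a ≥ 1/2 is reached within kε^{−4} steps) ≥ (ε/2)^k.  (1)

Repeated attempts give the claim.

**Proof of i).** Put n = ε^{−(1−η)N_d} and k = ⌈(1−η)N_d⌉ + 1. We argue up to the first time a C-entry is nonnegative. Until then, V equals the D-entry in every row, and player 2 cooperates only by exploring.

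• **Phase 1: the D-entries become small.** Let x = max(a′,d′). It increases only at steps DD→DC and DC→DC, which we call *gifts*, and then by at most T. Let x_i be its value just before gift i.

Call a gift *clean* if the next L steps are quiet, where L is large enough that they leave a′ ≤ 1. Given the past, a gift is unclean with probability at most 2Lε, and its status is known by the time of the next gift.

Suppose gifts i−1 and i are clean. Just after gift i, we have a′ ≤ 1 + α(T+x_i) and d′ ≤ x_i + T. The next step is DC→DD, and then a′ decays. Therefore

x_{i+1} ≤ ρx_i + 2T,  where ρ = 1−α+α² < 1.

Choose L′ with ρ^{L′−2k−1}TH ≤ 1. The probability that some L′ consecutive gifts among the first n include k unclean ones is at most n(2LL′ε)^k, which tends to 0. Outside this event, x_i ≤ θℓ + O(k) for all i, and x_i = O(k) for i > L′.

The targets of b′ and c′ are at most T+x. Every step s→s′ occurs within two steps with probability at least ε⁴, so w.h.p. it occurs more than any fixed number of times in each half of the first ε^{−5} steps. Thus all D-entries are at most θℓ + O(k) throughout, and are O(k) after time ε^{−5}.

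• **Phase 2: the C-entries stay negative.** Note that k = O(log ℓ). An update with reward −ℓ takes a negative C-entry to at most −αℓ/2. The probability that j consecutive updates of one entry, starting at a given time, all have reward 1 is at most ε^j.

So w.h.p. no entry has six such updates in a row before time ε^{−5}. Until then, every C-entry is at most

−(1−α)⁵αℓ/2 + θℓ + O(k) ≤ −θℓ.

Likewise, w.h.p. no entry has k such updates in a row before time n. After time ε^{−5}, every C-entry is therefore at most

−(1−α)^k θℓ + O(k) ≤ −(1−α)²θℓ^η + O(log ℓ) < 0. ∎

### 3.2 Lifetime of Collusion

**Theorem 3.2.** *Let η ∈ (0,1). There is K = K(α,T,ℓ₀,η) such that, if ℓ ≥ ℓ₀ and H ≥ Kℓ, the following hold w.h.p.*

*i) From any admissible table with all entries at least H−ℓ−2, such as the Pavlov table, a stays positive for ε^{−(1−η)N} steps, where N = 2H/(α(ℓ+4)).*

*ii) From any configuration, a < 0 at some time before ε^{−(1+η)N_c}.*

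The theorem applies to every fixed prisoner's dilemma once γ is close enough to 1. The two exponents agree asymptotically when ℓ is large.

**Proof sketch.** A change of greedy action does not end collusion. If D becomes greedy at CC, both players defect together, which lowers the value of D until cooperation resumes. To end collusion, the values themselves must fall from H to 0.

Consider the cycle DD→CD→DD. It needs one exploration and incurs a loss ℓ, shared between the entries a and c′. Each turn lowers both by about αℓ/2, so about N_c turns suffice. Appendix C realizes this rate from any configuration, which proves ii).

For i), we must exclude faster routes. We must also exclude slow routes that rest in intermediate traps, where waiting for an exploration costs nothing. Appendix B cuts time into blocks and shows that each lowers a suitable level by at most α(ℓ/2+2). It then shows that almost all blocks that do lower the level lie in long runs of noisy blocks. Such runs are too rare for resting to help.

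### 3.3 The Threshold

Let κ(α) = (2/α) log(1/(1−α)), so that N_d/N_c = (1−γ)ℓ log ℓ / κ(α). Say that a pair s is *selected* if, for every ζ > 0, the following holds for all sufficiently small ε > 0. From every initial state and every real initial table, almost surely

liminf_{n→∞} (1/n) #{t < n : s_t = s} ≥ 1−ζ.

**Theorem 3.3.** *Fix α ∈ (0,1), T > 1 and η ∈ (0,1). For all sufficiently large ℓ and all γ ∈ (0,1):*

*i) if (1−γ)ℓ log ℓ ≥ (1+η)κ(α), then DD is selected;*

*ii) if (1−γ)ℓ log ℓ ≤ (1−η)κ(α), then CC is selected.*

The proof is in Appendix D. It compares the two lifetimes, and also rules out a regime in which one player persistently exploits the other.

**Two consequences.** First, fix any α, γ and T with T < 1+γ. The optimism conditions of Bertrand et al. and the subgame perfection of Pavlov do not depend on ℓ. Yet DD is selected for every sufficiently large ℓ. In these games, the collusion they establish takes a vanishing share of the long run.

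Second, grim trigger risk-dominates always defect when H > T+ℓ. This is the criterion that Blonski et al. (2011) proposed for human cooperation. Self-play needs H of order ℓ log ℓ, so no constant multiple of that criterion is sufficient.

## 4 Related Work

**Q-learning without memory.** Dolgopolov (2024) and Xu and Zhao (2026) prove that independent memoryless learners select competition as uniform exploration vanishes. Banchio and Mantegazza (2022) show, in a continuous-time limit, that synchronized switches of the greedy action can sustain cooperation. The same synchronization is what lets collusion survive policy changes here.

**Q-learning with memory.** The closest long-run theorem we know is by Liu, Xu and Zhao (2026). For independent finite-precision learners, they give sufficient conditions for CC to have positive limiting frequency. One of these is ℓ < α/(1−α). They also use the lose-shift cycle as a route out of defection, and the quantity H−b⋆ in our Appendix D is their bound Δ_C. Our theorem concerns the shared-table algorithm and large ℓ. In that setting it gives frequency tending to one, and a matching converse.

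For independent learners, Schaefer (2022) and Meylahn and Schäfer (2026) propose boundaries between cooperation and defection that involve the sucker's loss. These rest on heuristics and simulations.

**Stochastic stability.** Comparing the numbers of explorations needed to leave two regimes is the method of Young (1993) and Ellison (2000). Here the state space is continuous and we do not list its traps, so we prove the required estimates directly.

## 5 Conclusion and Limitation

For large ℓ and rare exploration, we located the boundary between lasting collusion and lasting defection in self-play, up to a factor 1+o(1).

The results are asymptotic, and ε tends to zero last. The constants are not optimized, the time scales are very long, and we report no experiments. We do not determine the boundary for moderate ℓ, or the behavior at the threshold itself. The proofs use the shared table, and we make no claim about independent learners.

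## A Preliminary Lemmas

### A.1 Admissibility and Levels

**Lemma A.1.** *Every real table almost surely becomes admissible.*

**Proof.** Every finite sequence of pairs occurs infinitely often. Consider the excess of the largest entry over TH, and the negative part of the smallest D-entry. Neither increases, and both contract by 1−α(1−γ) once all entries have been updated. So both tend to 0.

When they are small, a sequence in which each entry's last update has reward at most 1 puts all entries below TH. A sequence in which each D-entry's last update has reward T makes the D-entries nonnegative. After that, each C-entry has liminf at least −ℓ, and an update with reward 1 eventually lifts it above −ℓ. ∎

Let μ and M be the smallest and largest entries. Define

u₁ = min(b,H),  u₂ = min(a, b′/γ, H₁),  u = max(u₁,u₂),

m = min(a,u),  w = min(c′,d′),  λ = min(m, w, a′/γ).

We call λ the *level*. Note that min(μ,H) ≤ λ ≤ H and u ≤ M. We often use that γx ≥ x−1 for x ≤ H.

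**Lemma A.2.**

*i) Steps within the diagonal do not decrease u₁, u₂, m or λ. The target of DD→CC is at least u. A sequence of such steps lowers min(μ,H) by at most 1.*

*ii) If z ≤ min(m, γw−ℓ), a step leaving the diagonal keeps u−z and m−z at least 1−α times their old values.*

*iii) A step from CD or DC leaves u, m and a′ unchanged. It can decrease w only if it ends in DD.*

*iv) Any step lowers λ by at most ℓ+1.*

**Proof.** i) The target of a or b is 1+γV(CC). This is at least 1+γb ≥ u₁, and at least 1+γ²u₂ ≥ u₂. The target of a′ or b′ is at least γa, and a ≥ max(u₂,m). The claims follow.

ii) The targets of a, b and b′/γ are at least z. So each of these numbers x becomes at least φ(x) = min{x, (1−α)x+αz}. The map φ is nondecreasing and satisfies φ(x) ≤ x, so the same bound holds for u and m.

iii) The other possible target of c′ or d′ is at least T+γw ≥ w.

iv) Use i), or ii) with z = λ−ℓ−1, noting that the target of a′/γ on DD→DC is at least w. In the remaining case, the target of c′ or d′ is at least γλ ≥ λ−1. ∎

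### A.2 Quiet Play

**Lemma A.3.** *There is L such that every quiet run has the following properties. In i)–iii) the run starts on the diagonal.*

*i) If m ≥ α/2, each stay at DD lasts fewer than L steps, and u ≥ H₁−1 after L steps.*

*ii) If also u ≥ H₁+1, all but at most L steps are CC→CC, and u ≥ H−1 after L steps.*

*iii) Within L steps, the run is at a state s with V(s) ≤ H+1.*

*iv) If ℓ > T, at most L steps start off the diagonal, apart from steps DC→DC.*

**Proof.** i) Stays at DD are bounded because a ≥ α/2 while a′ decays geometrically. Each step CC→CC contracts H−u₁ by 1−α(1−γ). A step DD→CC and the next step CC→DD together contract H₁−u₂ by 1−α²(1−γ²). In a long run, one of these happens many times.

ii) and iii). After a quiet step CC→CC with b < H, the run never leaves CC. So b does not increase before the last exit from CC. In that part of the run,

Φ = max{V(DD), V(CC)/γ, H₁}

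is nonincreasing. Let E = Φ−H₁ at some time, ρ₁ = 1−α(1−γ²) and ρ₂ = 1−α(1−ρ₁).

After the next exit from DD, a ≤ H₁+ρ₁E for good. At the following exit, a′ ≤ a. After the next exit from CC, b′/γ ≤ H₁+ρ₂E for good. At the following exit from CC, b ≤ b′. Thus Φ−H₁ contracts by ρ₂ within every four exits from CC.

In ii), Φ ≥ b/γ ≥ H₁+1 throughout. So the number of exits from CC is bounded, and ii) follows. In iii), as long as V(s) > H+1 at the current state, stays at both states are bounded. The contraction then forces V(DD) ≤ H₁+1 ≤ H+1 in bounded time.

iv) A quiet step DC→DC repeats forever. A quiet step CD→CD lowers c by at least αℓ, and c cannot rise before the run reaches the diagonal. During an alternation between CD and DC, c′ moves toward T+γd and d moves toward γc′−ℓ. Then d converges geometrically to (γT−ℓ)H₁ < 0, whereas the alternation requires d > d′ ≥ 0. ∎

### A.3 Plans

A *plan of cost r* is a sequence of at most L′ action pairs, chosen from the starting configuration, that needs at most r explorations. It is followed with probability at least 4^{−L′}ε^r. *Forcing* a given pair costs at most 2. Forcing CD from the diagonal costs exactly 1.

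If a ≤ x at DD, *waiting for x* means playing quietly until a′ ≤ x. This is free. It takes bounded time when x is bounded away from 0, as it always is below.

A *tour* forces DD and then runs twice through a fixed circuit that uses all 16 steps s→s′.

**Lemma A.4.**

*i) There is σ = σ(α) ∈ (0,1) such that a tour gives μ_new ≥ (1−σ)μ + σM − O(ℓ) and M_new ≤ M + O(1). Hence O(R) tours make M−μ = O(ℓ).*

*ii) Suppose the state is DD and a, c, c′ ≤ x, where x ≥ ℓ/2. A plan of cost O(1), visiting only DD and CD, returns to DD with a, a′, c, c′ ≤ x − α²ℓ/2.*

**Proof.** i) After t steps of the tour, put y = Q − μ + t(ℓ+T) entrywise, with μ the initial minimum. Since (1−γ)V ≤ T, an update on s→s′ gives y_new ≥ (1−α)y + α max y(s′,·). So all y stay nonnegative, and the initially largest entry keeps a fixed fraction of M−μ.

The first circuit passes a fixed fraction to some entry of every row. The second passes a fixed fraction to every entry. Finally, no step raises M by more than T.

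ii) Wait for x, then force CD, CD, DD. Now a, c ≤ x−αℓ and c′ ≤ x. Wait for x−αℓ/2, then force CD, DD. This gives c′ ≤ x−α²ℓ/2 and keeps the other bounds. ∎

**Lemma A.5.** *Let G ⊂ Z be sets of configurations, and suppose that a plan of cost r leads to G from every point of Z. Suppose that, from G, the probability of leaving Z within ε^{−r−1} steps is at most ε^x. Then, for small ε and all n, the probability of leaving Z from G within n steps is at most 2nε^x.*

**Proof.** One possibility is that G was visited in the ε^{−r−1} steps before the exit. A union bound over the time of that visit gives nε^x.

Otherwise, the process spent ε^{−r−1} consecutive steps in Z∖G. By repeated attempts at the plan, this has probability smaller than any power of ε for each starting time. ∎

## B Proof of Theorem 3.2 i)

Fix 0 < δ ≤ min(σ/8, 1/20), and take H/ℓ large in terms of δ. For h = H put h⁻ = H₁, and for h = H₁ put h⁻ = 0. In both cases h−h⁻ ≥ H/2−1. Define

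G_h = {λ ≥ h−δH},  Z_h = {λ ≥ h⁻+δH}.

### B.1 Returning to a High Level

**Lemma B.1.**

*i) From Z_h, a plan of cost O(1) gives μ ≥ h−δH, and hence reaches G_h.*

*ii) From Z_{H₁}, a plan of cost O(R) reaches G_H.*

**Proof.** i) Force DD. Then alternate L quiet steps with a tour, a constant number of times. By Lemma A.2, λ loses only O(ℓ) in total, so it stays above h⁻+1.

By Lemma A.3, each quiet part ends with M ≥ u ≥ h−1, and it lowers min(μ,H) by at most 1. Each tour then closes a fraction σ of the gap between μ and h, up to O(ℓ). Since initially μ ≥ −ℓ, O(log(1/δ)) rounds suffice.

ii) Apply i) with h = H₁. Then make O(R) tours, so that M−μ ≤ K₀ℓ with K₀ = O(1). Keep this value of M. For a large constant Λ, use Lemma A.4 ii) repeatedly to get V(DD) ≤ M−Λℓ, and then force CC, DD, CC. This gives

b′ ≤ M − α(1−α)Λℓ + 1 < M − K₀ℓ ≤ b.

Either b ≥ H already, or quiet play stays at CC and raises b to at least H−1.

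Since the application of i), min(μ,H) has lost O(ℓR) ≤ δH. One more tour gives

μ ≥ (1−σ)(H₁−2δH) + σ(H−1) − O(ℓ) ≥ H₁+δH.

Now apply i) with h = H. ∎

### B.2 The Barrier

**Lemma B.2.** *Fix r ≥ 1, and let H/ℓ be large in terms of r and δ. From G_h, the probability of leaving Z_h within n = ε^{−r} steps is at most ε^{(1/2−5δ)N} for small ε.*

**Proof.**

• **Step 1: blocks.** Cut the steps that start on the diagonal into successive *blocks*. Look at the quiet continuation from the start of a block. If its first L states are all CC, this is a *C-block*, of nominal length L. Otherwise it is a *D-block*, of nominal length 2L.

A block ends at its nominal length or with its first noisy step, whichever comes first. It is *broken* if it contains a noisy step, and *clean* otherwise. Its type is known at its start. Given the past, it is broken with probability at most 4Lε.

If a block is entered from off the diagonal, we attach that entry step to it. By Lemma A.2 iii), steps outside blocks decrease none of u, m, w and a′.

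• **Step 2: each block lowers the level by at most v.** Let v = α(ℓ/2+2), so that N = H/v. Consider the condition

I(y):  m ≥ y,  a′ ≥ γ(y+v),  w ≥ y+v+ℓ/2.

It holds initially with y = h−2δH. We consider only y in [h⁻+δH, h−2δH].

Suppose I(y) holds before a block. An entry step into DD has target at least γ²(y+v) ≥ y+v−2. So it leaves w ≥ y+ℓ/2. Steps within the diagonal keep m ≥ y and a′ ≥ γy. A step leaving the diagonal keeps a′ ≥ γy, and Lemma A.2 ii) applies to it with

z = y − ℓ/2 − 1.

This gives m ≥ y−v. Thus I(y−v) holds after the block, and λ ≥ y−v during it.

Let U = u−z and A = m−z at the start of the block. Call a D-block *safe* if (1−α)A ≥ 2ℓ+4. Call a C-block *safe* if (1−α)U ≥ 2ℓ+4.

A safe block preserves I(y). In a safe D-block, γm ≥ y+v+ℓ/2 throughout, so all targets of w and a′ respect I(y). A safe C-block changes none of a, a′ and w, and it ends with u ≥ y.

We therefore keep y after a safe block and lower it by v after an unsafe one. Leaving Z_h within n steps requires at least

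(h−h⁻−3δH)/v − 1 ≥ (1/2−4δ)N

unsafe blocks among the first n, all with y in the range above.

• **Step 3: unsafe blocks come in runs.** Write U⁺ and A⁺ for the values at the next block. Lowering y only increases them. Lemmas A.2 and A.3 give the following bounds.

| Block | Bound on U⁺ | Bound on A⁺ |
|---|---|---|
| clean C | δH | A |
| clean D | δH | αU |
| broken C | (1−α)U | min(A, U⁺) |
| broken D | (1−α)U | (1−α)A |

Indeed, a clean block ends with u ≥ h−1. A clean D-block contains a step DD→CC, whose target is at least u. Initially, U and A are at least δH.

Fix an integer k. Among the first n blocks, a *long run* is a maximal string of at least k² consecutive broken blocks. A *D-run* is a maximal string of at least k consecutive broken blocks in the subsequence of D-blocks. *Mark* the blocks of both kinds of run, and let J be the number of marked blocks. There are at most J/k² long runs and at most J/k D-runs.

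Call a block *deep* if the k² blocks before it are all broken. A block that is not deep has U ≥ (1−α)^{k²}δH. For large H/ℓ, an unsafe C-block is therefore deep. If it is unmarked, it immediately follows a long run.

For a D-block i, let i′ be the last clean D-block before it, or the first block if there is none. Suppose that no block in [i′,i] is deep, and that [i′,i) contains fewer than k broken D-blocks. The table then gives

A ≥ α(1−α)^{k²+k}δH

at block i, so that block is safe. Hence an unmarked unsafe D-block is either the first D-block after a D-run, or one of the first k+1 D-blocks after a long run.

The number of unsafe blocks is thus at most J + J/k + (k+2)J/k² ≤ (1+4/k)J.

• **Step 4: runs are rare.** A run is specified by its kind and the indices of its first and last blocks. If J = j, there are at most 2j/k runs, and so at most (3n²)^{2j/k} specifications.

For a fixed specification, whether a block is covered is known at its start. The probability that j blocks are covered and all are broken is therefore at most (4Lε)^j. Consequently,

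P(J ≥ j₀) ≤ Σ_{j≥j₀} (3^{2/k} · 4L · ε^{1−4r/k})^j.

Take j₀ = (1/2−4δ)N/(1+4/k), with k large in terms of r and δ. ∎

### B.3 Conclusion

Put x = (1/2−5δ)N. Lemmas A.5, B.1 i) and B.2 give, for all n and small ε,

P(leave Z_h within n steps, from G_h) ≤ 2nε^x.  (2)

To leave Z_{H₁} from G_H, the process must first leave Z_H. At that moment it is in G_{H₁}, by Lemma A.2 iv). So it leaves Z_{H₁} within n′ steps with probability at most 4n′²ε^{2x}.

Apply Lemma A.5 again, now with the plan of Lemma B.1 ii) and n′ = ε^{−O(R)}. Since R = o(N) as H/ℓ → ∞, we obtain

P(leave Z_{H₁} within n steps, from G_H) ≤ 2nε^{(1−11δ)N}.  (3)

The starting tables of Theorem 3.2 i) lie in G_H, and a > 0 on Z_{H₁}. Take δ < η/11. ∎

## C Proof of Theorem 3.2 ii)

Since R² = o(N_c) as H/ℓ → ∞, the theorem follows from repeated attempts at the following plan.

**Proposition C.1.** *For all γ and all ℓ ≥ ℓ₀, from every configuration, a plan of cost N_c + O(R²) gives a < 0. If ℓ is sufficiently large, a plan with this cost bound reaches 𝒟.*

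**Proof.**

• **Phase 1: make player 2 defect at CD.** Make O(R) tours, so that M−μ ≤ K₀ℓ with K₀ = O(1). If M is at most a suitably large constant times ℓ, skip to Phase 4. Otherwise γ ≥ 1/2, because M ≤ TH.

Use Lemma A.4 ii) repeatedly to get V(CD) ≤ M−Λℓ, with Λ = (K₀+1)/α. Then force DC, CD, DD. This gives d ≤ M−αΛℓ < d′.

Phases 2 and 3 avoid DC, so player 2's greedy action at CD remains D. Quiet play from CD then repeats CD→CD until c ≤ c′, and moves to DD.

• **Phase 2: remove values above H.** We first describe a procedure that stays on the diagonal. Let e be the positive part of max(a,a′,b,b′) − H. Steps within the diagonal do not increase it.

Play quietly until V(s) ≤ H+1, using Lemma A.3 iii). If s = DD, stop. Otherwise force DD, CC, DD and wait for max(a,1). This gives

a ≤ H + (1−α+α²)e + 1,  b ≤ H+1,  b′ ≤ H + (1−(1−α)²)e + 1.

So O(R) repetitions end at DD with V(DD) ≤ H+O(ℓ).

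After this procedure, force CD and return quietly to DD. If V(CD) ≤ H+e′ beforehand, with e′ ≥ 0, the new c′ is at most H+(1−α+α²)e′+O(ℓ). The new c is at most the old c′.

Alternate these two operations O(R) times, ending with the first. At total cost O(R²), we get a, a′, c, c′ ≤ H+O(ℓ).

• **Phase 3: descend at the optimal rate.** A quiet step CD→CD replaces c by f(c), where

f(y) = y − α(ℓ + (1−γ)y).

The backward iterates of c under f increase to infinity, with increments O(ℓ) in the relevant range. So there is y ≤ H+O(ℓ) satisfying

P(y):  c = f^j(y) for some integer j ≥ 0,  c′ < y,  a ≤ y−ℓ/2.

Suppose y ≥ 4ℓ, and put g = (y−f(y))/2. A *turn at height z* waits for z−ℓ/2, forces CD, and returns quietly to DD. It costs 1.

Let z ∈ {y, y−g}. Since γ ≥ 1/2, we have z−ℓ/2 ≥ y/2. If c ≤ z, c′ < z and a ≤ z−ℓ/2 before the turn, then afterwards

a ≤ z − ℓ/2 − α(ℓ/2 + (1−γ)z) ≤ z − ℓ/2 − g,

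c′ < z − α(ℓ/2 + (1−γ)(z−ℓ/2)) ≤ z − g.

After a turn at height y, c is at most the old c′, so c < y. Since c lies on the orbit of y, this forces c ≤ f(y). A second turn, at height y−g, is therefore allowed, and it gives P(f(y)).

Two turns lower y by at least αℓ. We reach y < 4ℓ at cost 2H/(αℓ) + O(1) = N_c + O(1).

• **Phase 4: make a negative.** Now a, c, c′ ≤ O(ℓ). Apply Lemma A.4 ii) until they are at most ℓ/2. Then repeat the plan in that lemma with x = ℓ/2. The targets of a and c are at most −ℓ/2, so both become negative after O(1) repetitions. This proves the first claim.

• **Phase 5: reach 𝒟.** Let M be the current largest entry. Call an entry *low* if it is at most (1−σ′)M + O(1) for some constant σ′ > 0. A low entry stays low through a bounded number of steps. An entry becomes low when it is updated on a step into a state whose two entries are low.

Wait for 1, so that a, a′ and c are low. Then force

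DC, DD, DC, CD, DD, DC, CC, DD, DC, CC, CD, DC, CD, DD.

This makes d′, c′, b′, b and d low, in that order, and never updates a or c. For large ℓ, O(R) repetitions give M ≤ θℓ/2.

Make one more repetition and then force CD, CD. The last update of each C-entry now had reward −ℓ. So the C-entries are at most θℓ/2 + O(1) − αℓ ≤ −αℓ/2, and the D-entries are at most θℓ. ∎

## D Proof of Theorem 3.3

### D.1 High Values Imply Mutual Cooperation

A high level excludes long stays at DD. It does not by itself exclude the loop DC→DC, in which player 1 exploits player 2. The next lemma does.

**Lemma D.1.** *Let ℓ > T and let H/ℓ be large. Let ε → 0, with starting configurations and horizons n such that nε → ∞. If the expected fraction of the first n steps spent in Z_H tends to 1, then so does the expected fraction spent at CC.*

**Proof.**

• **Step 1: a stationary limit.** After a noisy step from Z_H, we have m ≥ H₁+1. By Lemma A.3, all but at most 2L steps of the following quiet run are loops CC→CC or DC→DC. Call the other steps *exceptional*.

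Choose t < n uniformly and condition on step t being noisy. This does not change the law of the configuration at time t. Index the noisy steps by integers, giving t the index 0. At each index, record the configuration, the pair played, and the exceptional steps that follow, with the tables before and after each.

With probability tending to 1, each record lies in a fixed compact space. Take any subsequential weak limit. It has three properties.

1. It is stationary, since shifting the index changes the law by O(1/(nε)).
2. Given the past and the current configuration, exactly one player explores, each with probability 1/2.
3. At each index b = H. The state is either CC, or DC with d′ = TH and c ≥ c′.

For property 3, a noisy step falls within a fixed distance of the previous noisy step, or of an exceptional step, with probability O(ε) for fixed parameters. So in the limit it interrupts an infinitely long loop.

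The DC loop cannot be entered by a quiet step from CD, since that step requires C to be greedy in row DC. Nor can it be entered quietly from the diagonal. It is therefore entered by an exploration from CC, which leaves b = H.

It suffices to show that the state at index 0 is almost surely not DC. We use repeatedly that a monotone stationary sequence is almost surely constant.

Write X for the exploration CC→CD. Write Y_C and Y_D for the explorations DC→CC and DC→DD. After Y_C, we have d < TH = d′. Each X in a string that follows Y_C therefore leads through CD and DD back to CC, updating c′ and a and leaving row DC unchanged.

• **Step 2: a floor for the values.** Define a⋆, b⋆ and w⋆ by

b⋆ = (1−α)H + α(γw⋆−ℓ),  a⋆ = 1+γb⋆,  w⋆ = γa⋆.

Then H−b⋆ = α(ℓ+1+γ)/(1−αγ³) = O(ℓ). In particular, b⋆ ≥ γH₁, so w⋆ ≤ b⋆ < H.

Let Δ = max(0, a⋆−a, w⋆−w) at some index. Until the next index, b ≥ b⋆−γΔ, since only X can take b below H. No exploration starts at DD, so the targets of a are at least a⋆−γΔ. The targets of c′ and d′ are at least w⋆−γΔ. Hence Δ is nonincreasing, and so it is constant.

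From DC, the pattern (Y_C, X) has probability 1/4 and would strictly lower a positive Δ. So Δ = 0 almost surely when the state is DC.

When Δ = 0, each of the strict inequalities a > a⋆ and c′ > w⋆ persists once it holds. By stationarity, each holds at all indices or at none. From DC, the exploration Y_D leads to an update of a with V(CC) ≥ H > b⋆, which gives a > a⋆. The pattern (Y_C, X) then gives c′ > w⋆. Thus, almost surely, state DC implies

Δ = 0  and  c ≥ c′ > w⋆.  (4)

• **Step 3: c falls to the floor or below.** The entry c is updated only when c ≥ c′. So the event

B = {Δ = 0, c′ > w⋆, c ≤ w⋆}

persists once it holds, and it holds at all indices or at none. By (4), it fails at DC. We show that from DC the pattern consisting of Y_C and k copies of X produces B, for some k depending only on the current table. This pattern has probability 2^{−k−1} > 0, so state DC must have probability zero.

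Along the string of X's, consider

E = max(0, V(DD)−a⋆, V(CD)−w⋆, b′−b⋆).

Just after an X, b ≤ b⋆+γE. As in Lemma A.3, b does not increase until the last visit to DD before the next index. So the targets of a, c′ and b′ exceed a⋆, w⋆ and b⋆, respectively, by at most γE. The entries a′ and c only decrease. Hence E is nonincreasing.

Put ρ = 1−α(1−γ). After each X, both a and c′ are updated. The entry b′ is also updated, unless b′ ≤ b on arrival at CC. So the three excesses become at most ρE and stay so. After the next X, we have a′ ≤ a on leaving DD and c ≤ c′ on leaving CD. Therefore E contracts by ρ every two X's, and finally

c ≤ w⋆ + ρ^{⌊k/2⌋}TH.

Meanwhile, c moves only along its forward orbit under the map f of Appendix C. That orbit has finitely many points above w⋆. For k large enough, the last bound forces c ≤ w⋆, and B holds. ∎

### D.2 Comparing the Lifetimes

By Lemma A.1, we may start from an admissible table. It suffices to find a horizon n = n(ε) over which the expected frequency of the claimed pair tends to 1, uniformly in the starting configuration. Cutting time into windows of length n and applying the strong law for bounded martingale differences then gives the almost sure statement.

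**Proof of i).** Here N_c ≤ N_d/(1+η) ≤ (1−η/2)N_d. Also H/ℓ = O(log ℓ), so R² = o(N_d) as ℓ → ∞. By Proposition C.1, 𝒟 is reached w.h.p. within ε^{−(1−η/3)N_d} steps.

By Theorem 3.1 i), the greedy policy then remains always defect for n = ε^{−(1−η/4)N_d} steps w.h.p. Under that policy, DD is played with probability (1−ε)². This proves i).

**Proof of ii).** Here N_d ≤ (1−η)N_c. So H/ℓ → ∞, R = o(N_c) and N/N_c → 1 as ℓ → ∞. Fix δ as in Appendix B, with δ ≤ η/100.

Start from the event in (1), at CC with a ≥ 1/2. Force DD, which gives b′/γ ≥ α/2 and hence m ≥ α/2. After L quiet steps, M ≥ H₁−1. One tour then gives μ ≥ σ(H₁−1) − O(ℓ) ≥ δH, and Lemma B.1 ii) leads to G_H.

By repeated attempts, G_H is therefore reached w.h.p. within

ε^{−N_d−O(R)} ≤ ε^{−(1−η/2)N_c}

steps, from any configuration. By (3), the process then stays in Z_{H₁} for n = ε^{−(1−η/4)N_c} steps w.h.p.

Cut this period into windows of length ε^{−N_c/4}. In a window that starts in Z_{H₁}, the process w.h.p. reaches G_H within ε^{−O(R)} steps. Indeed, Lemma B.1 ii) applies as long as it remains in Z_{H₁}. By (2), it then stays in Z_H for the rest of the window w.h.p.

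The expected fraction of the first n steps spent in Z_H thus tends to 1, uniformly in the starting configuration. Lemma D.1 gives the same for CC. ∎
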